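# Strong privacy selects a single co-existence equilibrium: stochastic competitive diffusion with distinct healing rates on bounded-degree networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhao and Zhang showed that competing products can co-exist in a social network when users randomize which product they advocate. Their analysis concerns a mean-field approximation and needs either perfect privacy or a complete graph. We study the underlying Markov process, with imperfect privacy, general topologies and any number of products. Assume that degrees are at most $\Delta$ and that the healing rates are distinct. We prove that there is a privacy budget $\epsilon_0>0$, depending only on $\Delta$ and the healing rates, below which the process on any infinite connected network converges to the same stationary law from every initial law whose adopters are spread over the whole network. This holds for all infection rates, including critical ones, and a single threshold separates extinction from co-existence of all products. Under an explicit condition that also involves the infection rates, we bound the time-averaged influence of the initial state uniformly over finite networks. The restriction on the budget cannot be dropped: for suitable infection rates and a suitable scheme, two products have two different co-existence equilibria on a regular tree. The main tool is a duality that needs no monotone coupling.

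## I. Introduction

When two products spread by word of mouth, the standard mean-field model predicts that the weaker one disappears [2]. Zhao and Zhang [1] proposed privacy as a reason why real markets behave differently. If a user sometimes advocates a product that she does not hold, then no product can vanish while another survives.

That observation keeps all products alive, but it does not say where the market goes. Does it settle? Are the long-run shares fixed by the products and the privacy scheme, or can an early leader lock in its position? The answer in [1] is a locally stable equilibrium of differential equations that treat neighbors as independent. It covers perfect privacy on arbitrary graphs and general schemes on complete graphs. The case of most interest, random interactions on a sparse network with imperfect privacy, is left open.

This paper addresses that case. It makes the following contributions.

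- We prove an ergodic theorem for the stochastic process under a small privacy budget, on bounded-degree networks with distinct healing rates, throughout the range of infection rates.
- We find a duality for this process, although it is not attractive.
- We show that a large budget can produce several co-existence equilibria.

**Model.** Each user is susceptible or holds one of $m\ge2$ products. Product $k$ has infection rate $\beta_k$ and healing rate $\delta_k$. A holder of product $l$ advocates product $k$ with probability $r_{lk}>0$. The *budget* of the scheme is
$$\epsilon=\max_{l,l',k}\ \ln (r_{lk}/r_{l'k}).$$
An initial law is *widespread* if every user is likely to have an adopter within a large fixed distance.

**Main results.**

① **On infinite connected networks with degrees at most $\Delta$, with distinct healing rates and $\epsilon\le\epsilon_0(\Delta,\delta_1,\dots,\delta_m)$, all widespread initial laws lead to the same equilibrium. All products die out below one threshold and co-exist above it.**

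② **For any two healing rates, there are infection rates and a scheme with a large budget that give two different widespread co-existence equilibria on a regular tree.**

**Further remarks on Result ①.** The budget $\epsilon_0$ is small, but it does not shrink as the infection rates approach the threshold, and it does not depend on the network beyond $\Delta$. Finite networks eventually lose all adopters, so there we prove a quantitative substitute. Under the explicit condition (2) below, the time-averaged effect of the initial allocation decays polynomially, with constants independent of the number of users.

**Further remarks on Result ②.** The scheme is randomized response in which users mostly advocate the rival product. It satisfies all the constraints of [1]. So the privacy level, which does not restrict co-existence itself, does matter for uniqueness.

**Technical approach.** We compare each user with an isolated user who receives messages at slightly more than the largest possible rate. The eigenfunctions of this one-user chain generate a cone of test functions. Strong privacy makes products of these functions, and their mixtures, invariant under the full network dynamics. A percolation argument covers large infection rates.

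**Challenge.** An extra adoption can block a longer-lived product, so the usual monotone coupling is unavailable. Near the threshold there is also no contraction to perturb. The invariant cone takes the place of both.

Section II reviews earlier work and Section III defines the model. Section IV states the theorems, Section V gives examples, and Section VI outlines the proofs. Section VII concludes. Complete proofs are in the appendices.

## II. Related Work

**Single-product diffusion.** The stochastic $SIS$ model is the contact process. Harris used duality to show that it has at most one translation-invariant stationary law without mass on the empty configuration [5], [6]. The dual either dies out or grows, and a large dual cannot miss a widespread population. Our proof follows this principle. The contact process on a tree has other stationary laws that occupy only part of the tree [7], so some condition such as widespreadness is necessary.

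**Competitive diffusion.** Mean-field models are analyzed in [2], [3]. For the stochastic process without privacy, Neuhauser [8] and Mountford, Barrios Pantoja and Valesin [9] prove convergence theorems on lattices when the healing rates are equal. Stover [10] gives a sufficient condition for survival when they are unequal. These processes are monotone when the susceptible state is placed between the two products. Privacy destroys that order, since each product now creates the other.

**Duality for several types.** The closest ergodic theorem is due to Foxall [11]. It covers a class of additive multi-type growth models, including Krone's two-stage contact process [12], and gives complete convergence on $\mathbb Z^d$. Latz and Swart [13] develop duality for monotone systems. Our process falls outside these classes. Contact processes with asymptomatic or sterile states [14], [15] are nearby models in which monotonicity is also an issue. Duality through product test functions goes back to Holley and Stroock [16] and Sudbury and Lloyd [17], and invariant cones of products underlie Ginibre's correlation inequalities [18]. The new ingredient here is a one-user cone that is closed under the multiplications caused by imperfect privacy.

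**Privacy-aware diffusion.** The model is that of [1], which builds on Warner's randomized response [4]. To our knowledge, no ergodic theorem was known for its stochastic form under imperfect privacy.

## III. System Model

### A. The Markov Process

A *network* is a connected undirected graph on a finite or countable set $V$ of at least two users, with all degrees at most $\Delta$. A configuration is $x\in\{0,1,\dots,m\}^V$, where $0$ means susceptible. Users in other states are *adopters*. The configuration without adopters is $\mathbf 0$. We number the products so that $0<\delta_1\le\dots\le\delta_m$.

A *privacy scheme* is a matrix with $r_{lk}>0$ and $\sum_k r_{lk}\le1$. For infection rates $\beta_k>0$, put
$$M_{lk}=r_{lk}\beta_k,\qquad M_{0k}=0,\qquad b_k=\max_l M_{lk},\qquad B=\sum_k b_k .$$
In the process $X_t$, user $i$ makes the transitions
$$k\to0\ \text{ at rate }\delta_k,\qquad 0\to k\ \text{ at rate }\sum_{j\sim i}M_{x_jk}.\tag{1}$$
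We write $P_t$ for the semigroup and $\mathcal L$ for the generator. For $m=2$, treating neighbors as independent in (1) gives the differential equations of [1].

### B. Privacy and Equilibria

Our budget $\epsilon$ is at most the local differential privacy parameter in [1], which also compares the probabilities of staying silent. For $l\geq1$ it gives $e^{-\epsilon}b_k\le M_{lk}\le b_k$.

Let $U_R(x)$ be the set of users within distance $R$ of an adopter. For a law $\mu$, let
$$\zeta_R(\mu)=\sup_i\ \mu\{x: i\notin U_R(x)\}.$$
We call $\mu$ *widespread* if $\zeta_R(\mu)\to0$ as $R\to\infty$. One example is a configuration in which everyone is an adopter, with any allocation of products. Another is independent seeding of an infinite network at any positive density.

A stationary law is *trivial* if it is concentrated on $\mathbf 0$. It is a *co-existence equilibrium* if every user holds every product with positive probability. Convergence of laws means convergence of finite-dimensional marginals.

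**Problem statement.** Under which schemes does $X_t$ converge to a law that is the same for all widespread starts, and when is that law a co-existence equilibrium?

## IV. Main Results

### A. Conditions for a Single Co-Existence Equilibrium

**Theorem 1 (Strong privacy, all infection rates).** *Fix $\Delta$ and healing rates $\delta_1<\dots<\delta_m$. There is $\epsilon_0>0$ such that the following hold for every infinite network with degrees at most $\Delta$, all infection rates, and every scheme with $\epsilon\le\epsilon_0$.*

*(i) There is a stationary law $\bar\nu$ to which $X_t$ converges from every widespread initial law. In particular, no other stationary law is widespread.*

*(ii) Multiply all infection rates by $\rho>0$. There is $\rho_c\in(0,\infty)$ such that $\bar\nu$ is a co-existence equilibrium for $\rho>\rho_c$, while for $\rho<\rho_c$ the process converges to $\mathbf 0$ from every initial law.*

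*(iii) Let $\sigma_k=\beta_k/\delta_k$ and $\gamma_k=\max_l r_{lk}$. If $\bar\nu$ is nontrivial, then for every user $i$ and products $k,k'$,*
$$e^{-\epsilon}\,\frac{\sigma_k\gamma_k}{\sigma_{k'}\gamma_{k'}}\le\frac{\bar\nu(x_i=k)}{\bar\nu(x_i=k')}\le e^{\epsilon}\,\frac{\sigma_k\gamma_k}{\sigma_{k'}\gamma_{k'}} .$$

Appendix C contains the proof. Part (i) includes the case $\rho=\rho_c$.

For the next theorem, define
$$g=\min_k(\delta_{k+1}-\delta_k),\qquad \theta=\frac{2\Delta B}{g},\qquad \eta=e^\epsilon-1 .$$

**Theorem 2 (An explicit budget, finite or infinite networks).** *Suppose that the healing rates are distinct and*
$$\eta\,\theta(1+\theta)^2\le\tfrac12 .\tag{2}$$
*Then the following hold on every network with degrees at most $\Delta$.*

*(i) The process converges to the same stationary law $\bar\nu$ from every widespread initial law. If $\bar\nu$ is trivial, it converges to $\mathbf 0$ from every initial law.*

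*(ii) For each $R\ge2$ there are $C,\alpha>0$, depending only on $R$, $\Delta$, the rates and the scheme, with the following property. If $U_R(x)=U_R(x')=V$, then for all $i$, $k$ and $T\ge1$,*
$$\frac1T\int_0^T\big|\mathbb P_x(X_t(i)=k)-\mathbb P_{x'}(X_t(i)=k)\big|\,dt\le CT^{-\alpha}.$$

*(iii) For any initial law, the probability that a given finite set contains an adopter at time $t$ does not increase when edges are deleted, or when all infection rates are multiplied by a common factor less than one.*

Appendix B contains the proof.

**Comparing Theorems 1 and 2.** Condition (2) is explicit and involves the degree only through the total message rate $\Delta B$. It becomes more restrictive as that rate grows. Theorem 1 removes the dependence on the infection rates, at the price of a budget that we do not compute.

### B. A Case with Several Co-Existence Equilibria

**Theorem 3 (A large budget).** *For any two products with healing rates $\delta_1\le\delta_2$, there are an integer $d$ and a number $K>1$ with the following property. On the $(d+1)$-regular tree, with*
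$$\beta_1=K+1,\quad\beta_2=K(K+1),\quad r_{11}=r_{22}=\tfrac1{K+1},\quad r_{12}=r_{21}=\tfrac K{K+1},$$
*the process has two different widespread co-existence equilibria.*

Appendix D contains the proof. The budget of this scheme is $\ln K$.

## V. Examples

**Lattices.** On $\mathbb Z^d$, a translation-invariant law without mass at $\mathbf 0$ is widespread. Under the assumptions of Theorem 1, every translation-invariant initial law $\mu$ therefore converges to the mixture of $\mathbf 0$ and $\bar\nu$ with weights $\mu(\mathbf 0)$ and $1-\mu(\mathbf 0)$. This classifies the translation-invariant stationary laws at all infection rates.

**Lock-in on finite networks.** Let everyone hold product 1 in $x$ and product 2 in $x'$. Under the assumptions of Theorem 2, the resulting difference in each user's adoption probabilities, averaged over $[0,T]$, is at most $CT^{-\alpha}$. The network can be arbitrarily large.

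**Budgets that are not small.** Take two products and $r_{11}=r_{22}=3/4$, $r_{12}=r_{21}=1/4$. Then $\eta=2$, and (2) holds if $\theta\le1/6$, that is, if $\delta_2-\delta_1\ge9\Delta(\beta_1+\beta_2)$. This describes a durable product facing a short-lived one. It places no bound on $\sigma_1$.

## VI. Proof Sketches of Theorems 1–3

### A. Basic Proof Ideas

We write $\mathcal L=\mathcal Q+\mathcal J$. Under $\mathcal Q$, users evolve independently and receive messages at a fixed high rate. The operator $\mathcal J$ takes back the messages that are not actually sent. There are three steps.

- **Invariant cone.** Both $e^{t\mathcal Q}$ and $\mathcal J$ preserve a cone of mixtures of product functions. The mixing weights act as the law of a dual process.
- **A monotone quantity.** Started from the stationary law of $\mathcal Q$, the expectation of each test function increases with time. Its derivative controls the probability that the dual has intermediate size.
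- **Forgetting.** A very small dual cannot distinguish initial states. A very large dual has expectation near zero under every widespread start.

### B. Ideas and Challenges to Establish Theorems 1 and 2

Test functions can exceed one at users who hold short-lived products, so a large dual need not have small values. We first run the process for a fixed time, after which the slowest-healing product dominates their expectation. For large infection rates, healed users are reinfected almost at once by a message whose content rarely depends on its sender. The exceptions do not percolate.

### C. Ideas and Challenges to Establish Theorem 3

For large $K$, a healed user adopts product 1 with probability about $1/2$ if no neighbor holds it, and almost never otherwise. This resembles the dynamics of the hard-core model, which has several phases on trees [19]. Our process is not reversible, so we prove directly that an even–odd pattern persists.

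## VII. Conclusion

With distinct healing rates and bounded degrees, sufficiently strong privacy makes stochastic competitive diffusion forget every widespread start, at all infection rates. Weak privacy need not do so. We have not determined the largest valid budget, whether Theorem 1 holds for equal healing rates, or whether $\bar\nu$ is trivial at the threshold. Convergence from finitely many seeds above the threshold also remains open.

## Appendix A. Useful Lemmas

We use the standard graphical construction [6], with independent Poisson processes on the whole time axis.

- Each user has *marks* at rate $\delta_m$, with labels uniform on $[0,\delta_m]$. A mark heals a holder of $k$ if its label is at most $\delta_k$.
- For each ordered pair of neighbors $(j,i)$ and each $k$, there are *$k$-arrows* from $j$ to $i$ at rate $b_k$, with labels uniform on $[0,b_k]$. A susceptible $i$ adopts $k$ if the label is less than $M_{x_jk}$.

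The *events at $i$* are its marks and its incoming arrows. A mark is *universal* if its label is at most $\delta_1$. A $k$-arrow is *universal* if its label is less than $\min_{l\geq1}M_{lk}$. Each arrow is universal with probability at least $e^{-\epsilon}$.

Almost surely, only finitely many events can affect a given user in a bounded time. Hence the process is Feller, is the local limit of its finite truncations, and has stationary limits and time-averaged limit points [6, Chapter I].

Let $\xi$ be the $SIS$ process in which every mark heals and only universal arrows infect. If its infected users are adopters of $X$ at some time, this remains true afterwards.

**Lemma 1.** *For each $R\ge2$ there is $c_R>0$, depending only on $R$, $\Delta$, the rates and the scheme, such that for all $x$, $k$ and finitely supported $z:V\to[0,1]$,*
$$\mathbb E_x\exp\Big(-\sum_i z_i\mathbf 1\{X_1(i)=k\}\Big)\le\exp\Big(-c_R\sum_{i\in U_R(x)}z_i\Big).$$
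*The bound remains true if the edges not contained in $U_R(x)$ are deleted. It also holds for $\xi$ started from the adopters of $x$, with $\xi_1(i)$ in place of the indicator.*

*Proof.* For $i\in U_R(x)$, choose a walk $j_0,\dots,j_n=i$ with $1\le n\le R$ and $j_0$ an adopter. If $i$ is an adopter, go to a neighbor and back. The walk lies in $U_R(x)$.

Let $E_i$ be the event that the only events at users of the walk during $[0,1]$ are the following, in order: universal arrows along the first $n-1$ steps, a universal mark at $i$, and a universal $k$-arrow along the last step. Then $E_i$ forces $X_1(i)=k$ and $\xi_1(i)=1$. Its probability is at least some $p>0$ that depends only on the stated parameters.

These events are independent for users at pairwise distances greater than $2R$. Split $U_R(x)$ into at most $(\Delta+1)^{2R}$ such classes and keep the class of largest $z$-weight. The claim follows from $\mathbb E e^{-z_i\mathbf 1_{E_i}}\le e^{-pz_i/2}$. ∎

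Lemma 1 implies that every nontrivial stationary law is a co-existence equilibrium. We will also use a consequence of Markov's inequality: for finitely supported $z\geq 0$,
$$\mu\Big\{\sum_{i\in U_R(x)}z_i<\tfrac12\sum_i z_i\Big\}\le2\zeta_R(\mu).\tag{3}$$

Fix $L>0$, a finite connected set $W$ of at least two users, and a bounded interval $I$ with endpoints in $L\mathbb Z$. The *special times* in $I$ are the multiples of $L$ and the times of marks in $W$. Call $W$ *saturated on $I$* if, between any two consecutive special times, each user of $W$ is joined to each other one by a time-ordered path of universal arrows inside $W$.

**Lemma 2.** *If $W$ is saturated on $I$ and contains an adopter at a multiple of $L$ in $I$, then all its users are adopters just before each later special time in $I$. The same holds for infection in $\xi$. For bounded $|W|$ and fixed $L$, $|I|$ and $\delta_m$, the probability of saturation tends uniformly to one as the rate of universal arrows tends to infinity.*

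*Proof.* Between special times nobody in $W$ heals, so one adopter fills $W$. At a special time at most one user heals, so an adopter remains. For the last claim, the special times are independent of the arrows, their number is tight, and their smallest gap is bounded below with high probability. ∎

**The one-user cone.** For the rest of this appendix assume distinct healing rates and (2). Put
$$A=\frac{1+\eta+\eta\theta}{1+\eta},\qquad a_k=\Delta Ab_k,\qquad \varphi=\frac{\eta(1+2\theta)}{1+\eta+\eta\theta}.$$
Condition (2) gives $\eta\theta\le1/2$ and $\eta(2\theta+3\theta^2+2\theta^3)\le1$. Hence
$$\sum_k a_k\le g\theta,\qquad \varphi\,(1+\theta+\theta^2)\le1.\tag{4}$$

Let $Q$ generate the chain with rates $a_k$ for $0\to k$ and $\delta_k$ for $k\to0$. Its stationary law is $\pi_k=\pi_0a_k/\delta_k$. For a function $f$ on $\{0,\dots,m\}$, define $y(f)\in\mathbb R^m$ by $y(f)_k=f(0)-f(k)$. Then $y(Qf)=-Hy(f)$, where
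$$(Hy)_k=\delta_ky_k+a\cdot y .$$
The matrix $H$ is self-adjoint for $\langle y,z\rangle=\sum_ka_ky_kz_k$.

The equation $\sum_ka_k/(\kappa-\delta_k)=1$ has roots $\delta_1<\kappa_1<\delta_2<\dots<\delta_m<\kappa_m$. These are the eigenvalues of $H$, with orthogonal eigenvectors
$$v_{pk}=\frac1{\kappa_p-\delta_k},\qquad a\cdot v_p=1 .$$
Note that $v_{pk}>0$ exactly when $k\le p$. Define
$$\mathcal Y=\Big\{\sum_pc_pv_p:c_p\ge0\Big\}=\{y:\langle y,v_p\rangle\ge0\text{ for all }p\},$$
$$\mathcal F=\{f\ge0:\ f(0)=1,\ y(f)\in\mathcal Y\},\qquad \ell_l(y)=\sum_kM_{lk}y_k .$$

**Lemma 3.**

*(i) $\mathcal F$ is compact, spans all one-user functions, and contains $1$ and $\chi=\mathbf 1_{\{0\}}$. The operator $e^{tQ}$ maps $\mathcal F$ into positive multiples of $\mathcal F$.*

*(ii) There is $C_0$ such that for all $y\in\mathcal Y$ we have $\|y\|_\infty\le C_0y_1$, $a\cdot y\ge y_1/C_0$ and $\sum_k\pi_ky_k\ge y_1/C_0$.*

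*(iii) For $y\in\mathcal Y$ and $l\ge1$, we have $0\le(1-\varphi)\,a\cdot y\le\Delta\ell_l(y)\le a\cdot y$.*

*(iv) If $f\in\mathcal F$, $\phi(0)=1$ and $0\le\phi(k)\le\varphi$ for all $k\ge1$, then $f\phi\in\mathcal F$.*

*Proof.* For (ii), it suffices to note that $v_{p1}>0$, $a\cdot v_p=1$ and $\sum_k\pi_kv_{pk}=1/\kappa_p$ for every $p$.

For (i), compactness follows from (ii) and $y(f)_1\le1$. The set $\mathcal F$ contains $1$ and the functions with $f(0)=1$ and $y(f)=cv_p$ for small $c>0$, so it spans. It contains $\chi$ because $\langle y(\chi),v_p\rangle=1$. Finally, $e^{tQ}f$ is nonnegative, is positive at $0$, and has $y(e^{tQ}f)=e^{-tH}y(f)\in\mathcal Y$.

For the other parts, put $N_p=\sum_{k>p}a_k|v_{pk}|$, so that $\sum_{k\le p}a_kv_{pk}=1+N_p$. We have $N_m=0$. For $p<m$,
$$N_p(\delta_{p+1}-\kappa_p)\le\sum_{k>p}a_k,\qquad (1+N_p)(\kappa_p-\delta_p)\le\sum_{k\le p}a_k .$$
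Adding these and using (4) gives $N_p\le\theta$.

For (iii), write $\Delta\ell_l(v_p)=A^{-1}\sum_ka_k(M_{lk}/b_k)v_{pk}$. Since $M_{lk}/b_k\in[e^{-\epsilon},1]$,
$$1-\varphi\le\frac{1-\eta N_p}{1+\eta+\eta\theta}\le\Delta\ell_l(v_p)\le\frac{1+\eta+\eta N_p}{1+\eta+\eta\theta}\le1 .$$
Take nonnegative combinations.

For (iv), write $y(f)=\sum_qc_qv_q$. Since $f\geq0$, we have $\sum_qc_q=a\cdot y(f)\le\sum_ka_k\le g\theta$. The sum $\sum_{k\le p}a_kv_{pk}v_{qk}$ is nonnegative when $q\ge p$. When $q<p$, orthogonality gives
$$\sum_{k\le p}a_kv_{pk}v_{qk}=-\sum_{k>p}a_kv_{pk}v_{qk}\ge-\frac{N_p}g,$$
because $|v_{qk}|\le1/g$ for $q<p<k$. Therefore
$$\sum_{k\le p}a_kv_{pk}f(k)\le1+N_p+\frac{N_p}g\,g\theta\le1+\theta+\theta^2 .$$
By (4),
$$\langle y(f\phi),v_p\rangle=1-\sum_ka_kv_{pk}f(k)\phi(k)\ge1-\varphi(1+\theta+\theta^2)\ge0 .\qquad∎$$

## Appendix B. Proving Theorem 2

Until Section B.3 the network is finite. Constants may depend on $\Delta$, $R$, the rates and the scheme, but not on the network.

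### B.1 The invariant cone

Call $F(x)=\prod_if_i(x_i)$, with all $f_i\in\mathcal F$, an *elementary function*, and write $y_i=y(f_i)$. Let $\mathcal K$ be the convex hull of the elementary functions. It is compact, and its members equal one at $\mathbf 0$. So the cone $\mathbb R_+\mathcal K$ is closed.

We allow weights $w_{ij}\ge0$ with $w_{ii}=0$, meaning that $0\to k$ occurs at rate $\sum_jw_{ij}M_{x_jk}$. Write $\mathcal L^w$ and $P^w_t$ for the generator and semigroup.

**Proposition 1.** *Suppose $\sum_jw_{ij}\le\Delta$ for all $i$. Then $P^w_t\mathcal K\subset\mathcal K$. If $w'\ge w$, then $P_t^{w'}F\le P_t^wF$ pointwise for all $F\in\mathcal K$.*

*Proof.* Let $\mathcal Q$ generate independent copies of $Q$, and put $\mathcal J=\mathcal L^w-\mathcal Q$. The healing terms cancel, so for elementary $F$,
$$\mathcal JF=\sum_i\chi(x_i)\Big[a\cdot y_i-\sum_jw_{ij}\ell_{x_j}(y_i)\Big]\prod_{h\ne i}f_h(x_h).$$
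Terms with $y_i=0$ vanish. For the others, put $\phi_i(l)=1-\Delta\ell_l(y_i)/(a\cdot y_i)$. Then
$$\mathcal JF=\sum_i(a\cdot y_i)\,\chi(x_i)\Big[1-\sum_j\frac{w_{ij}}\Delta+\sum_j\frac{w_{ij}}\Delta\phi_i(x_j)\Big]\prod_{h\ne i}f_h(x_h).\tag{5}$$
By Lemma 3(iii) and (iv), $\phi_if_j\in\mathcal F$. So (5) is a nonnegative combination of elementary functions. Thus $\mathcal J$, and hence $e^{t\mathcal J}$, preserves $\mathbb R_+\mathcal K$.

By Lemma 3(i), $e^{t\mathcal Q}$ preserves this cone too. The Lie product formula shows that $P^w_t$ preserves it. Since $\mathbf 0$ is absorbing, $P_t^wF(\mathbf 0)=1$, so $P_t^wF\in\mathcal K$.

Because $\ell_l\ge0$ on $\mathcal Y$, we have $(\mathcal L^{w'}-\mathcal L^w)G\le0$ for all $G\in\mathcal K$. Hence
$$P^{w'}_tF-P^w_tF=\int_0^tP^{w'}_s(\mathcal L^{w'}-\mathcal L^w)P^w_{t-s}F\,ds\le0.\qquad∎$$

Taking $F=\prod_{i\in W}\chi(x_i)$ proves Theorem 2(iii) on finite networks. Truncation extends it to infinite ones.

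### B.2 Estimates for elementary functions

Define the *size* of an elementary function by $|F|=\sum_iy_{i1}$, and let $\Pi=\pi^{\otimes V}$. Lemma 3(ii) gives
$$\|F-1\|_\infty\le e^{C_0|F|}-1,\qquad \Pi(F)\le e^{-|F|/C_0}.\tag{6}$$

For $f\in\mathcal F$ we have $1\ge\pi(f)\ge\max\{\pi_0,\,1-C_0y(f)_1\}\ge e^{-C_1y(f)_1}$ for some constant $C_1$. Also $\pi(\chi)=\pi_0$ and $\pi(\phi_if_j)\ge\pi_0$. Since $\Pi$ is stationary for $\mathcal Q$, formula (5) yields
$$\Pi(\mathcal LF)=\Pi(\mathcal JF)\ge\pi_0^2\,\Pi(F)\sum_ia\cdot y_i\ge\frac{\pi_0^2}{C_0}\,|F|\,e^{-C_1|F|}.\tag{7}$$

Next we show that for each $R\ge2$ there are $s,c>0$ such that
$$P_sF(x)\le\exp\Big(-c\sum_{i\in U_R(x)}y_{i1}\Big)\quad\text{for all }x\text{ and all elementary }F.\tag{8}$$
Fix $x$ and put $U=U_R(x)$. Let $w$ retain only the edges inside $U$, and let $P^0$ denote the dynamics with no edges. Two applications of Proposition 1 give $P_{1+\tau}F\le P_1^wP_\tau^0F$. For any configuration $x'$,
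$$P^0_\tau F(x')=\prod_{i:\,x_i'\ne0}\big(1-e^{-\delta_{x'_i}\tau}y_{i,x'_i}\big)\le\exp\Big(-e^{-\delta_1\tau}\!\!\sum_{i:\,x_i'=1}\!y_{i1}+C_0e^{-\delta_2\tau}\!\!\sum_{i:\,x_i'\ne0}\!y_{i1}\Big).$$
Under $P^w$ started from $x$, all adopters stay in $U$. Lemma 1 with $z_i=e^{-\delta_1\tau}y_{i1}$ therefore gives
$$P_{1+\tau}F(x)\le\exp\Big(-\big(c_Re^{-\delta_1\tau}-C_0e^{-\delta_2\tau}\big)\sum_{i\in U}y_{i1}\Big).$$
Since $\delta_1<\delta_2$, the coefficient is positive for large $\tau$. This proves (8).

By (3) and (8), every law $\mu$ satisfies $0\le\mu P_sF\le2\zeta_R(\mu)+e^{-c|F|/2}$. Use this and the second bound in (6) when $|F|>1$. Use the first bound in (6) when $|F|\le1$. We obtain
$$-C\psi(|F|)\le\mu P_sF-\Pi(F)\le2\zeta_R(\mu)+C\psi(|F|),\qquad \psi(z)=\min(z,1)\,e^{-c'z},$$
for some $C,c'>0$.

Put $\alpha=\min(1,c'/C_1)$. Then $\psi(z)\le(ze^{-C_1z})^\alpha$, so (7) bounds $\psi(|F|)$ by a constant times $\Pi(\mathcal LF)^\alpha$. Since $z\mapsto z^\alpha$ is concave, the resulting inequalities extend to mixtures. For every $G\in\mathcal K$ we thus have $\Pi(\mathcal LG)\ge0$ and
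$$-C\,\Pi(\mathcal LG)^\alpha\le\mu P_sG-\Pi(G)\le2\zeta_R(\mu)+C\,\Pi(\mathcal LG)^\alpha .$$
Take $G=P_tF$, which lies in $\mathcal K$ by Proposition 1, and put $u(t)=\Pi P_tF$. Then $u'(t)\ge0$ and
$$-Cu'(t)^\alpha\le\mu P_{t+s}F-u(t)\le2\zeta_R(\mu)+Cu'(t)^\alpha .\tag{9}$$

### B.3 Completing the proof

Inequality (9) also holds on an infinite network, for elementary $F$ with only finitely many factors different from $1$. To see this, truncate to a large ball and make the users in its outermost layer adopters initially. This does not increase $\zeta_R$, since any path leaving the ball meets that layer. As the ball grows, $\mu P_{t+s}F$, $u(t)$ and $u'(t)=\Pi P_t\mathcal LF$ converge to their infinite-network values.

The function $u$ is bounded and nondecreasing, and $u''=\Pi P_t\mathcal L^2F$ is bounded. Hence $u'(t)\to0$.

If $\mu$ is widespread, let $t\to\infty$ and then $R\to\infty$ in (9). This gives $\mu P_tF\to u(\infty)$, a limit independent of $\mu$. By Lemma 3(i), these $F$ span all functions of finitely many coordinates. So $\mu P_t$ converges to a stationary law $\bar\nu$ independent of $\mu$.

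If $\bar\nu$ is trivial, the lower bound in (9) with $F=\chi(x_i)$ gives $\mu P_tF\to1$ for every $\mu$. This proves (i).

For (ii), we have $\zeta_R=0$ for both starts, so $|P_{t+s}F(x)-P_{t+s}F(x')|\le2Cu'(t)^\alpha$. Jensen's inequality gives
$$\frac1T\int_0^Tu'(t)^\alpha\,dt\le\big(\|F\|_\infty/T\big)^\alpha .$$
The indicator of $x_i=k$ is a fixed linear combination of functions $f(x_i)$ with $f\in\mathcal F$. The initial interval $[0,s]$ contributes at most $s/T$. This proves (ii). ∎

## Appendix C. Proving Theorem 1

### C.1 Large infection rates

**Proposition 2.** *Given $\Delta$ and the healing rates, there are $\epsilon_1,B_1>0$ with the following property. If $\epsilon\le\epsilon_1$ and $B\ge B_1$, then on every infinite network the process converges to the same nontrivial stationary law from all widespread initial laws.*

*Proof.* Let $\bar\xi$ be the decreasing limit of the processes $\xi$ started with everyone infected at times tending to $-\infty$. A *block* is a pair $(i,n)\in V\times\mathbb Z$, and represents user $i$ during $[nL,(n+1)L]$. Two distinct blocks are *adjacent* if their users are at distance at most $1$ and their indices differ by at most $2$.

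*Step 1: regular blocks.* Put $I=[(n-1)L,(n+1)L]$. Call $(i,n)$ *regular* if:

- (a) the set consisting of $i$ and its neighbors is saturated on $I$;
- (b) $i$ has a universal mark in $((n-1)L,nL)$;
- (c) the first arrow into $i$ after each mark at $i$ in $I$ is universal.

Regularity depends only on the events at $i$ and its neighbors during $I$. Condition (b) fails with probability $e^{-\delta_1L}$, and (c) with probability at most $2L\delta_m\epsilon$. By Lemma 2, we can make the probability of irregularity at most any given $p>0$ by choosing first $L$, then $\epsilon_1$, then $B_1$.

Suppose that $(i,n)$ is regular and $i$ is an adopter at time $(n-1)L$. Whenever $i$ heals during $I$, all its neighbors are adopters, and they remain so until the next arrow into $i$. That arrow is universal, so $i$ adopts its product. Starting from the mark in (b), the trajectory of $i$ is therefore determined by the events alone. In particular, it is determined on the block.

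Call a block *secure* if it is regular and $\bar\xi_{(n-1)L}(i)=1$.

*Step 2: every insecure block lies in a finite connected set of blocks, at least a quarter of which are irregular.* We use the contour argument for oriented percolation [20]. Choose an infinite self-avoiding path $i=i_0,i_1,\dots$. Identify the unit square at $(e,e')\in\mathbb N_0^2$ with the block $(i_e,n-e-e')$. Squares that share a corner correspond to adjacent blocks.

If $(j,n')$ is regular and $j$ is infected in $\xi$ at time $(n'-1)L$, then $j$ and its neighbors are infected at time $n'L$, by Lemma 2. So an infinite up-right path of regular squares from the origin makes $(i,n)$ secure.

For an insecure block, let $S$ be the set of squares reached from the origin by up-right paths whose squares are all regular, except possibly the last. This set is finite. Let its outer contour have length $\ell$. Half of the contour's edges are top or right sides of squares of $S$, and those squares are irregular. There are thus at least $\ell/4$ irregular squares along the contour. The squares of $S$ along the contour number at most $\ell$, include the origin, and form a connected set of blocks. This proves the claim.

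*Step 3: insecure blocks form only finite clusters.* There are $D,D'$, depending only on $\Delta$, such that each block has at most $D$ adjacent blocks and shares its defining events with at most $D'$ blocks, including itself. The probability that a given block lies in a connected set of size $s$ with at least $s/8$ irregular members is at most
$$D^{2s}\,2^s\,p^{s/(8D')}.$$
Choose $p$ so that this is at most $3^{-s}$. Almost surely, each block then lies in only finitely many such sets. With probability at least $1/2$ a given block lies in none, and so is secure.

Suppose there is an infinite cluster of insecure blocks. Consider the sets assigned to its members in Step 2, and join two sets if they meet or contain adjacent blocks. This graph is infinite, connected and locally finite, so it contains an infinite geodesic ray. Nonconsecutive sets on the ray are disjoint. The unions of its initial segments are therefore arbitrarily large connected sets that contain a fixed block and are at least one eighth irregular. This is a contradiction.

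*Step 4: convergence.* Start $X$ at time $-t$ from a widespread law $\mu$, and start $\xi$ from its adopters. We claim that for fixed $(j,\tau)$,
$$\mathbb P\big(\bar\xi_\tau(j)=1,\ \xi_\tau(j)=0\big)\to0\quad\text{as }t\to\infty.\tag{10}$$
Let $Z_t$ be the set of users whose infection in $\xi$ at time $-t+1$ would reach $(j,\tau)$. As $t$ increases, $Z_t$ evolves as an $SIS$ process, and $\bar\xi_\tau(j)=1$ exactly when it never dies out. From sets of bounded size it dies out with probability bounded below. Hence $|Z_t|\to\infty$ almost surely on survival.

The set $Z_t$ is independent of the start and of the events in $[-t,-t+1]$. By Lemma 1 and (3), given $Z_t$, the probability that $\xi_{-t+1}$ misses it is at most $2\zeta_R(\mu)+e^{-c_R|Z_t|/2}$. Letting $t\to\infty$ and then $R\to\infty$ proves (10).

Now fix a user $i$. Consider the finite insecure cluster of $(i,0)$ together with the secure blocks adjacent to it, or just $(i,0)$ if that block is secure. By (10) and Step 1, with probability tending to one, the trajectories on all these secure blocks are the ones determined by the events alone. The trajectories inside the cluster are then determined by processing its finitely many events in time order.

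Thus $X_0(i)$ converges in probability to a variable that depends only on the events, for every $i$. The joint law of these variables is the required limit. It is nontrivial because secure blocks have positive probability. ∎

### C.2 Completing the proof

Choose $\epsilon_0\in(0,\epsilon_1]$ so that (2) holds whenever $\epsilon\le\epsilon_0$ and $B\le B_1$. Part (i) follows from Theorem 2(i) when $B\le B_1$, and from Proposition 2 when $B\geq B_1$.

Stationarity gives
$$\delta_k\,\bar\nu(x_i=k)=\sum_{j\sim i}\int\chi(x_i)\,M_{x_jk}\,d\bar\nu .\tag{11}$$
The right side lies between $e^{-\epsilon}b_k$ and $b_k$ times a quantity that does not depend on $k$. Since $b_k/\delta_k=\sigma_k\gamma_k$, this proves (iii).

For (ii), the law $\bar\nu$ is nontrivial when $\rho B\ge B_1$. In the range $\rho B\le B_1$, Theorem 2(iii) shows that nontriviality is preserved when $\rho$ increases. Summing (11) over $k$ gives
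$$\delta_1\sup_i\bar\nu(x_i\ne0)\le\rho\,\Delta B\sup_i\bar\nu(x_i\ne0),$$
so $\bar\nu$ is trivial when $\rho\Delta B<\delta_1$. Hence there is a threshold $\rho_c\in(0,B_1/B]$. Above it, Lemma 1 gives co-existence. Below it, Theorem 2(i) gives convergence to $\mathbf 0$ from every start. ∎

## Appendix D. Proving Theorem 3

Here $M_{11}=1$, $M_{21}=M_{22}=K$ and $M_{12}=K^2$. Call a non-universal 2-arrow *fast* and every other arrow *slow*. Fast arrows have rate $K^2-K$ and can be used exactly by holders of product 1. A slow arrow carries each product with probability $1/2$, and can always be used by a holder of product 2. Universal arrows are slow and have rate $K+1$.

Orient the tree so that each user has one parent and $d$ children, one level lower. Initially, even levels hold product 2 and odd levels hold product 1. For now, freeze all users at or below a distant even level. Put $L=d$.

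### D.1 A local event

Call a user *armed* at time $t$ if its most recent mark is universal and occurred after $t-1$, and the first slow arrow into it after that mark is a 1-arrow that has arrived by time $t$.

For an even user $i$, let $W_i$ consist of $i$, its parent, and three generations of its descendants. For $n\ge0$, put $I=[(n-1)L,(n+1)L]$ and consider these conditions.

- (a) $W_i$ is saturated on $I$.
- (b) After each mark at $i$ in $I$, every neighbor sends $i$ a fast arrow before the first slow arrow into $i$.
- (c) There is a universal mark at $i$ at some $t_0\in((n-1)L,nL-1)$. There is no further mark at $i$ within one time unit, and the first slow arrow into $i$ after $t_0$ is a 2-arrow.
- (d) At every time in $I$, at least two children of $i$ are armed.

There is $q>0$, depending only on the healing rates, such that the following bounds hold. Each of $\lfloor d/2\rfloor$ disjoint windows of length $2$ independently supplies (c) with probability at least $q$. Each child is independently armed throughout a given interval of length $1/2$ with probability at least $q$. In both cases it suffices to have one suitably placed universal mark, no other mark nearby, and a first slow arrow of the right product within time $1/4$.

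So (c) or (d) fails with probability at most
$$(1-q)^{\lfloor d/2\rfloor}+4d^2(1-q)^{d-1}.$$
Choose $d\ge2$ to make this at most $1/(16d^4)$. Then choose $K$ so large that (a) or (b) fails with probability at most $1/(16d^4)$. This is possible by Lemma 2 and because $(K^2-K)/K\to\infty$.

### D.2 Persistence of the pattern

We define events $\mathcal E(i,n)$ for even users, by induction upward from the highest frozen level. On that level, and for $n=-1$, they are the sure event. Otherwise, call a child of $i$ *good* if $\mathcal E(h,n-1)\cap\mathcal E(h,n)$ holds for each of its own children $h$. Let $\mathcal E(i,n)$ be the event that (a)–(d) hold and at most one child is not good.

The event $\mathcal E(i,n)$ depends only on events in the subtree of the parent of $i$. So different children are good independently. Put $\omega=1/(4d^4)$. By induction,
$$\mathbb P\big(\mathcal E(i,n)^c\big)\le\frac1{8d^4}+\binom d2(2d\omega)^2\le\omega .\tag{12}$$

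**Claim.** *For $n\ge0$, on $\mathcal E(i,n)$ and throughout $[nL,(n+1)L]$, user $i$ does not hold product 1 and some child of $i$ does.*

This is clear on the highest frozen level. Assume it two levels below $i$, and put $I'=I\cap[0,\infty)$. The children of a good child do not hold product 1 during $I'$. Also $W_i$ contains an adopter at the start of $I'$: for $n\geq1$ this follows from the claim for a child of a good child, and for $n=0$ from the initial state.

By Lemma 2, whenever $i$ or one of its children heals during $I'$, all its neighbors are adopters and keep their products until it is reinfected. We deduce three facts.

1. If $i$ heals while a neighbor holds product 1, then $i$ adopts product 2, by (b).
2. If $n\ge1$, then $i$ heals at $t_0$ and next adopts product 2, by (c).
3. Suppose a good child is armed at time $t\in I'$ by a mark in $I'$, and $i$ did not hold product 1 at that mark. Then the child holds product 1 at time $t$. Indeed, all its neighbors held product 2 at the mark, so it adopted from the first slow arrow.

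For $n=0$, set $t_0=0$. In that case a child armed by a mark before time $0$ still holds its initial product 1.

Suppose that $i$ adopts product 1 during $(t_0,(n+1)L]$, and consider the first such adoption. It follows a healing at some time $t$. If $n\ge1$, then $t>t_0+1$, by fact 2 and (c). By (d), some good child is armed at $t$. By fact 3 or the remark on $n=0$, this child holds product 1 at $t$. This contradicts fact 1.

So $i$ does not hold product 1 in this period. Condition (d) and fact 3, with the same remark for $n=0$, then give a child with product 1 at every time in $[nL,(n+1)L]$. This proves the claim.

### D.3 Two equilibria

Let the frozen level recede to infinity. By (12), the claim, and symmetry among children, for all $t\ge0$,
$$\mathbb P(X_t(i)=1)\le\omega\quad(i\text{ even}),\qquad \mathbb P(X_t(j)=1)\ge\frac{1-\omega}d>\omega\quad(j\text{ odd}).$$
Moreover, take $s$ even users on one level with distinct parents. Their events $\mathcal E$ are independent, so the probability that none of their children holds product 1 is at most $\omega^s$.

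Let $\nu$ be a limit point of the time-averaged laws of $X_t$. It is stationary and satisfies the same bounds. For each $s$, every sufficiently large ball contains $s$ such users and their children, with a radius that does not depend on the center. Hence $\nu$ is widespread, and by Lemma 1 it is a co-existence equilibrium.

Its image under a tree automorphism that exchanges even and odd users is also a widespread co-existence equilibrium. The displayed bounds show that the two laws differ. ∎

## References

[1] J. Zhao and J. Zhang, "Preserving privacy enables 'co-existence equilibrium' of competitive diffusion in social networks," arXiv:1911.05492.

[2] B. A. Prakash, A. Beutel, R. Rosenfeld and C. Faloutsos, "Winner takes all: competing viruses or ideas on fair-play networks," *Proc. WWW*, 2012.

[3] M. Ye, B. D. O. Anderson and J. Liu, "Convergence and equilibria analysis of a networked bivirus epidemic model," arXiv:2111.07507.

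[4] S. L. Warner, "Randomized response: a survey technique for eliminating evasive answer bias," *J. Amer. Statist. Assoc.*, vol. 60, 1965.

[5] T. E. Harris, "On a class of set-valued Markov processes," *Ann. Probab.*, vol. 4, 1976.

[6] T. M. Liggett, *Interacting Particle Systems*. Springer, 1985.

[7] T. M. Liggett, *Stochastic Interacting Systems: Contact, Voter and Exclusion Processes*. Springer, 1999.

[8] C. Neuhauser, "Ergodic theorems for the multitype contact process," *Probab. Theory Related Fields*, vol. 91, 1992.

[9] T. Mountford, P. L. Barrios Pantoja and D. Valesin, "The asymmetric multitype contact process," *Stochastic Process. Appl.*, vol. 129, 2019.

[10] J. P. Stover, "A stochastic comparison result for the multitype contact process with unequal death rates," *Statist. Probab. Lett.*, vol. 162, 2020.

[11] E. Foxall, "Duality and complete convergence for multi-type additive growth models," arXiv:1410.4809.

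[12] S. M. Krone, "The two-stage contact process," *Ann. Appl. Probab.*, vol. 9, 1999.

[13] J. N. Latz and J. M. Swart, "Monotone duality of interacting particle systems," arXiv:2312.00595.

[14] L. Belhadji, N. Lanchier and M. Mercer, "The contact process with an asymptomatic state," arXiv:2308.00731.

[15] N. Lanchier, M. Mercer and H. Yun, "Multitype contact process with sterile states," arXiv:2510.05397.

[16] R. Holley and D. Stroock, "Dual processes and their application to infinite interacting systems," *Adv. Math.*, vol. 32, 1979.

[17] A. Sudbury and P. Lloyd, "Quantum operators in classical probability theory II: the concept of duality in interacting particle systems," *Ann. Probab.*, vol. 23, 1995.

[18] J. Ginibre, "General formulation of Griffiths' inequalities," *Comm. Math. Phys.*, vol. 16, 1970.

[19] F. P. Kelly, "Stochastic models of computer communication systems," *J. Roy. Statist. Soc. B*, vol. 47, 1985.

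[20] R. Durrett, "Oriented percolation in two dimensions," *Ann. Probab.*, vol. 12, 1984.
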